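\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\topk}{top}
\DeclareMathOperator{\Bin}{Bin}

\title{One piece at a time: A short proof of the granularity separation for Mixture of Experts}
\author{Claude}
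\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boix-Adsera and Rigollet showed that a Mixture-of-Experts layer with $k$ active experts out of $m$ can compute functions that are inapproximable by layers with far fewer than $\binom{m}{k}$ expert configurations. We give a short, elementary proof of this separation for all three of their activation functions: constant, linear and ReLU. It uses one construction and a union bound. It also saves a logarithmic factor in the dimension, and covers all rotationally-invariant inputs with a finite second moment and no atom at the origin.
\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) layer \cite{JJNH91,SMM17} stores $m$ small networks, called experts, and evaluates only $k$ of them on each input. The number $k$ is the \textbf{granularity} of the layer. Experiments indicate that raising it lowers the loss, even when the parameter counts stay fixed \cite{KLA24,DDZ24}.

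Boix-Adsera and Rigollet \cite{BR25} gave a theoretical counterpart to this observation: the number of configurations $\binom{m}{k}$ controls what the layer can express. Their proof is long. It intersects the routing regions of two models, bounds the spectrum of the input covariance on each intersection, and adds up the errors using fractional matchings in graphs and hypergraphs. Each activation function has its own construction of experts. This leads us to ask:
\begin{center}
\textit{Can the separation be proved without looking at the regions of the approximating model?}
\end{center}

\paragraph{Our contribution} We show that it can, and that most of the technical work then disappears. The statement that we reprove is the following, with assumptions on dimension and width left out for now.

\begin{informaltheorem}[Granularity separation \cite{BR25}]
For some constants $C,c>0$ and all $m\ge Ck$, there is an MoE $f$ with $k$ active experts out of $m$ that has the following property. If $f'$ has $k'$ active experts out of $m'$, has as many active parameters as $f$, and $\binom{m'}{k'}<c\binom{m}{k}^{0.99}$, then
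\[
\E_{x\sim\mu}\|f(x)-f'(x)\|^2>c\,\E_{x\sim\mu}\|f(x)\|^2\,.
\]
\end{informaltheorem}

The formal versions are Theorems~\ref{thm:constant}, \ref{thm:linear} and \ref{thm:relu}. They imply Theorems~3.1, 3.4 and 3.6 of \cite{BR25}, respectively. We need only dimension $d\gtrsim k\log m$ in place of $d\gtrsim k(\log m)^2$, and the last two theorems are no longer restricted to the Gaussian and the uniform distribution on the ball.

\paragraph{Proof ingredients} Let $N=\binom{m}{k}$. Each configuration of a model defines a function on all of $\R^d$, which we call a \emph{piece}. A piece of $f'$ \emph{fits} a piece of $f$ if the two are close with probability more than $N^{-2}$. This threshold is so low that all pairs that do not fit can be discarded by a union bound. We show that each piece of $f'$ fits at most $N^{0.005}$ pieces of $f$, and that most inputs lie in routing regions of mass $O(N^{-0.995})$. So $cN^{0.99}$ pieces cannot account for more than half of the inputs.

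Fitting is defined under the unconditioned Gaussian measure. Hence one Gaussian integral replaces the analysis of conditional covariances, and the union bound replaces the matchings. The same random $0/1$ vectors give the experts for all three activations, so no random matrix estimates are needed. Other input distributions follow by homogeneity.

\subsection{Discussion and related work}

The closest work is \cite{BR25}, which contains the only earlier proof that we know of. We keep several of its ideas. The routing vectors are Gaussian, and are analyzed through two independent inputs and a shifted top-$k$ probability, as in its Appendix~A.1. We need a much cruder estimate, which H\"older's inequality supplies. From its Appendix~C we take random diagonal experts, the observation that a ReLU piece depends on few directions, and the greedy selection of configurations.

Our other tools are standard. The expert vectors form a Bernoulli design, as in group testing \cite{AJS19}. The H\"older bound for Gaussian shifts is familiar from, for example, differential privacy \cite{Mir17}. Rotating two independent Gaussians by $45^\circ$ is the device behind Fernique's theorem \cite{Fer70}.

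Later papers study other aspects of MoE expressivity. Boix-Adsera \cite{Boi25} shows that sparse MoEs cannot approximate the identity on Gaussian inputs. Su et al.\ \cite{STGL26} count linear regions using tropical geometry, and He et al.\ \cite{HYH26} prove approximation upper bounds for top-$k$ routing. We use none of these results.

\section{Notation and preliminaries}

\paragraph{Notation} A \emph{configuration} is a $k$-element subset of $[m]=\{1,\ldots,m\}$. Their number $N=\binom{m}{k}$ satisfies $(m/k)^k\le N\le m^k$. For $z\in\R^m$ and a configuration $S$, we write $\topk(z)=S$ if $z_i>z_j$ for all $i\in S$ and $j\notin S$. The set of nonzero coordinates of a vector $u$ is $\supp u$. Throughout, $\gamma=\cN(0,I_d)$ and $X\sim\gamma$.

\paragraph{Mixture of Experts architecture} We use the model of \cite{BR25}. An $(m,k,w,d)$-MoE $f$ with activation $\sigma$ has routing vectors $r_i\in\R^d$ and weights $A_i,B_i\in\R^{d\times w}$ for $i\in[m]$. It computes
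\[
f(x)=f_{S(x)}(x)\,,\quad\text{where}\quad S(x)=\topk\big((\langle r_i,x\rangle)_{i\in[m]}\big)\quad\text{and}\quad f_S(x)=\sum_{i\in S}A_i\sigma(B_i^\top x)\,.
\]
The functions $f_S:\R^d\to\R^d$ are the \emph{pieces} of $f$, and the cones $U_S=\{x:S(x)=S\}$ are its \emph{regions}. If the $r_i$ are distinct, the regions cover $\R^d$ outside of finitely many hyperplanes. No model is defined at the origin, so input distributions are always taken to have no atom there.

\begin{remark}[Reduction to Gaussian inputs]\label{rem:gaussian}
If $f'$ has pieces $g_1,\ldots,g_p$, then $\|f(x)-f'(x)\|\ge\min_j\|f(x)-g_j(x)\|$, however $f'$ routes or breaks ties. Both $\min_j\|f(x)-g_j(x)\|^2$ and $\|f(x)\|^2$ are positively homogeneous of degree $a$, where $a=0$ for the constant activation and $a=2$ for the linear and ReLU activations. Under a rotationally-invariant $\mu$, the mean of such a function is $\E_\mu\|x\|^a$ times its average over the unit sphere. So, as long as $\E_\mu\|x\|^a<\infty$, the separation under $\mu$ follows from
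\begin{equation}\label{eq:goal}
\E\min_{j\in[p]}\|f(X)-g_j(X)\|^2>c\,\E\|f(X)\|^2\,.
\end{equation}
\end{remark}

\paragraph{Probabilistic tools} We quote only the Chernoff--Hoeffding bounds \cite{Hoe63}. For $W\sim\Bin(n,\theta)$ and $s>0$, they state that $\P[W\ge2n\theta]\le e^{-n\theta/3}$, and that $\P[W\ge n(\theta+s)]$ and $\P[W\le n(\theta-s)]$ are each at most $e^{-2s^2n}$. We also use two routine Gaussian estimates, proved in Appendix~\ref{app:gaussian}.

\begin{proposition}[Gaussian estimates]\label{prop:gaussian}\leavevmode
\begin{itemize}
\item \emph{Shift bound.} For $Z\sim\cN(0,I_m)$, measurable $\Omega\subseteq\R^m$, $v\in\R^m$ and $0<\alpha<1$,
\[
\P[Z+v\in\Omega]\le\P[Z\in\Omega]^{1-\alpha}\,e^{\|v\|^2/(2\alpha)}\,.
\]
\item \emph{Small-ball bound.} Let $u\in\mathbb{Z}^d$, let $Q$ be an orthogonal projection on $\R^d$, and let $\tau=\sum_{t\in\supp u}Q_{tt}$. For every $b\in\R^d$,
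\[
\P\big[\|\diag(u)QX-b\|^2\le\tau/4\big]\le e^{-\tau/5}\,.
\]
\end{itemize}
\end{proposition}

\paragraph{Constants} Let $\eta=0.01$. Fix, in this order, $\eps\in(0,1)$, a positive integer $R$, and $\delta,c>0$ with
\[
\eps\log_2(2e/\eps)\le\frac{\eta}{4}\,,\qquad e^{-R\eps/8}\le\frac{\eta}{4}\,,\qquad\delta=\min\Big(\frac{\eps}{640},\frac{\eta}{8R}\Big)\,,\qquad c=\frac{\delta}{2}\,.
\]
The constant $C$ is sufficiently large in terms of these. We always have $m\ge2k$, so with $s=\eps k$,
\begin{equation}\label{eq:count}
|\{T\subseteq[m]:|T|\le\eps k\}|\le\Big(\frac ms\Big)^{s}\Big(1+\frac sm\Big)^m\le\Big(\frac{em}{\eps k}\Big)^{\eps k}\le\Big(\frac mk\Big)^{k\eps\log_2(2e/\eps)}\le N^{\eta/4}\,.
\end{equation}

\section{A short proof of the benefits of granularity}

We treat the constant, linear and ReLU activations in turn. The three lemmas of the first subsection serve all of them. The only step that changes is the count of how many pieces of $f$ a single piece of $f'$ can fit.

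\subsection{Separation for the constant activation $\sigma(t)=1$}

\begin{theorem}[Separation; constant activation]\label{thm:constant}
Let $\sigma(t)=1$, let $\mu$ be rotationally invariant, and suppose that $m\ge2k$ and $d\ge Ck\log m$. There is an $(m,k,w,d)$-MoE $f$ such that every $(m',k',w',d)$-MoE $f'$ with $\binom{m'}{k'}<c\binom{m}{k}^{0.99}$ satisfies
\[
\E_{x\sim\mu}\|f(x)-f'(x)\|^2>c\,\E_{x\sim\mu}\|f(x)\|^2\,.
\]
\end{theorem}

We start with the router. Call a configuration $S$ \emph{heavy} if $\gamma(U_S)>24N^{-1+\eta/2}$, and \emph{light} otherwise.

\begin{lemma}[Routing vectors]\label{lem:routing}
If $m\ge 2k$ and $d\ge Ck\log m$, there are distinct $r_1,\ldots,r_m\in\R^d$ for which $\P[S(X)\text{ is heavy}]\le1/4$.
\end{lemma}

\begin{proof}
Draw $r_1,\ldots,r_m,X,X'$ independently from $\gamma$. Write $X'=\xi X/\|X\|+Y$ with $Y\perp X$, so that $\xi\sim\cN(0,1)$. Let $G_i=\langle r_i,X\rangle/\|X\|$ and $Z_i=\langle r_i,Y\rangle/\|Y\|$. Given $(X,X')$, the vectors $G$ and $Z$ are independent with law $\cN(0,I_m)$, and
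\[
S(X)=\topk(G)\,,\qquad S(X')=\topk\big(Z+\xi G/\|Y\|\big)\,.
\]
Let $L=\sqrt{2\log(16m)}$, so that $\P[\|G\|_\infty>L]\le2me^{-L^2/2}=1/8$. The small-ball bound, with $u=(1,\ldots,1)$ and $Q$ the projection onto $X^\perp$, gives $\P[\|Y\|^2\le(d-1)/4]\le e^{-(d-1)/5}\le1/N$.

Condition on $(X,X',G)$, suppose that $\|G\|_\infty\le L$ and $\|Y\|^2>(d-1)/4$, and let $S=\topk(G)$. If $S(X')=S$, then also $\topk(Z+v)=S$, where $v$ equals $2L|\xi|/\|Y\|$ on $S$ and $0$ elsewhere. Since $d\ge Ck\log m$,
\[
\|v\|^2\le16kL^2\xi^2/(d-1)\le\eta\xi^2/4\,.
\]
By symmetry $\P[\topk(Z)=S]=1/N$. So, by the shift bound with $\alpha=\eta/2$, the conditional probability that $S(X')=S$ is at most $N^{-1+\eta/2}e^{\xi^2/4}$. As $\E e^{\xi^2/4}=\sqrt2$, we obtain
\[
\E\big[\gamma(U_{S(X)})\,1(\|G\|_\infty\le L)\big]=\P\big[S(X')=S(X),\ \|G\|_\infty\le L\big]\le\sqrt2N^{-1+\eta/2}+N^{-1}\le3N^{-1+\eta/2}\,.
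\]
By Markov's inequality, $S(X)$ is heavy with probability at most $1/8+3/24=1/4$ over $X$ and the routing vectors. These vectors are almost surely distinct, so some realization has both properties.
\end{proof}

Fix these routing vectors. The experts come from $0/1$ vectors supported on the first $n$ coordinates.

\begin{lemma}[Expert vectors]\label{lem:experts}
Suppose that $Ck\log m\le n\le d$. There are $u_1,\ldots,u_m\in\{0,1\}^d$ such that, with $u_S=\sum_{i\in S}u_i$ and $D_S=\diag(u_S)$, the following hold for all configurations $S,S',S_1,\ldots,S_R$.
\begin{itemize}
\item \emph{Boundedness.} $\E\|u_{S(X)}\|^2\le n$ and $\E\|D_{S(X)}X\|^2\le n$.
\item \emph{Sparsity.} $|\supp u_i|\le n/(4k)$ for all $i\in[m]$.
\item \emph{Separation.} If $|S\sm S'|\ge\eps k$, then $|\supp(u_S-u_{S'})|\ge\eps n/20$.
\item \emph{Covering.} If $|S_1\cup\dots\cup S_R|\ge R\eps k$, then $|\supp u_{S_1}\cup\dots\cup\supp u_{S_R}|\ge(1-\eta/2)n$.
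\end{itemize}
\end{lemma}

\begin{proof}
Let the first $n$ entries of all the $u_i$ be independent Bernoulli variables with mean $q=1/(8k)$, and let the other entries be zero. Given $X$, each of the first $n$ entries of $u_{S(X)}$ is $\Bin(k,q)$, with second moment at most $kq+(kq)^2=9/64$. By Markov's inequality, boundedness fails with probability at most $9/32$.

The other three properties concern binomial counts over $t\in[n]$. We have $t\in\supp u_i$ with probability $q$. If $|S\sm S'|\ge\eps k$, then $t\in\supp u_S\sm\supp u_{S'}$ with probability at least
\[
(1-q)^k\big(1-(1-q)^{\eps k}\big)\ge\tfrac78(1-e^{-\eps/8})\ge\eps/10\,.
\]
If $|S_1\cup\dots\cup S_R|\ge R\eps k$, then $t$ lies in no $\supp u_{S_\ell}$ with probability at most $(1-q)^{R\eps k}\le\eta/4$. By the Chernoff--Hoeffding bounds, the probability that any of the four properties fails is at most
\[
9/32+me^{-n/(24k)}+N^2e^{-\eps^2n/200}+N^Re^{-\eta^2n/8}\,,
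\]
which is less than $1$ because $N\le m^k$ and $n\ge Ck\log m$.
\end{proof}

Our model $f$ has the router above and the pieces
\begin{equation}\label{eq:model}
\begin{aligned}
f_S(x)&=u_S\,,&\quad n&=d\,,&\quad&\text{for the constant activation,}\\
f_S(x)&=D_Sx\,,& n&=\min(d,2kw)\,,&&\text{for the linear and ReLU activations.}
\end{aligned}
\end{equation}
In each of the three theorems, the hypotheses give $n\ge Ck\log m$. So Lemma~\ref{lem:experts} applies, and $\delta n\ge5\log N$. Say that a measurable function $g:\R^d\to\R^d$ \emph{fits} the configuration $S$ if
\[
\P\big[\|f_S(X)-g(X)\|^2\le\delta n\big]>N^{-2}\,.
\]
Neither router appears in this definition.

\begin{lemma}[One piece at a time]\label{lem:union}
Let $p\le cN^{1-\eta}$. If each of $g_1,\ldots,g_p$ fits at most $N^{\eta/2}$ configurations, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
We use (a) Lemma~\ref{lem:routing} and a union bound, and then (b) bound each term by $\gamma(U_S)$ if $g_j$ fits $S$, and by $N^{-2}$ if it does not:
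\begin{align*}
\P\big[\min_j\|f(X)-g_j(X)\|^2\le\delta n\big]
&\stackrel{(a)}{\le}\frac14+\sum_{j\in[p]}\ \sum_{S\text{ light}}\P\big[X\in U_S,\ \|f_S(X)-g_j(X)\|^2\le\delta n\big]\\
&\stackrel{(b)}{\le}\frac14+p\big(N^{\eta/2}\cdot24N^{-1+\eta/2}+N\cdot N^{-2}\big)\le\frac14+25c\le\frac12\,.
\end{align*}
So the left side of \eqref{eq:goal} exceeds $\delta n/2=cn$. The right side is at most $cn$ by boundedness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The model \eqref{eq:model} is an $(m,k,w,d)$-MoE: take $A_i=[u_i,0,\ldots,0]$. A piece $g$ of $f'$ is a constant vector. If it fits both $S$ and $S'$, then $\|u_S-u_{S'}\|^2\le4\delta n<\eps n/20$. The vector $u_S-u_{S'}$ has integer entries, so the separation property shows that
\begin{equation}\label{eq:close}
|S\sm S'|=|S'\sm S|<\eps k\quad\text{whenever $g$ fits both $S$ and $S'$.}
\end{equation}
Given $S'$, the sets $S\sm S'$ and $S'\sm S$ determine $S$. By \eqref{eq:count}, $g$ therefore fits at most $(N^{\eta/4})^2=N^{\eta/2}$ configurations. Lemma~\ref{lem:union} and Remark~\ref{rem:gaussian} finish the proof.
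\end{proof}

\subsection{Separation for the linear activation $\sigma(t)=t$}

\begin{theorem}[Separation; linear activation]\label{thm:linear}
Theorem~\ref{thm:constant} also holds for $\sigma(t)=t$, provided that $w\ge C\log m$ and that $\mu$ has a finite second moment.
\end{theorem}

A linear map may be close to $f_S$ on one small set and close to $f_{S'}$ on another. To compare the two pieces, we test them on independent inputs and then rotate.

\begin{proof}
Each $\diag(u_i)$ has rank at most $n/(4k)\le w$, so \eqref{eq:model} is an $(m,k,w,d)$-MoE. As before, it suffices to prove \eqref{eq:close} for each piece $g(x)=Mx$ of $f'$.

Suppose that $g$ fits $S$ and $S'$, and that $|S\sm S'|\ge\eps k$. Let $Y,W\sim\gamma$ be independent. Then $X=(Y+W)/\sqrt2$ and $X'=(Y-W)/\sqrt2$ are also independent with law $\gamma$. So, with probability more than $N^{-4}$, both $\|(D_S-M)X\|^2$ and $\|(D_{S'}-M)X'\|^2$ are at most $\delta n$. On this event,
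\[
\big\|(D_S-D_{S'})Y+(D_S+D_{S'}-2M)W\big\|^2=2\big\|(D_S-M)X-(D_{S'}-M)X'\big\|^2\le8\delta n\,.
\]
Now condition on $W$, and apply the small-ball bound to $Y$ with $u=u_S-u_{S'}$ and $Q=I_d$. The separation property gives $\tau\ge\eps n/20\ge32\delta n$. So the displayed inequality has probability at most $e^{-\tau/5}\le N^{-4}$, a contradiction.
\end{proof}

\subsection{Separation for the ReLU activation $\sigma(t)=\max(0,t)$}

\begin{theorem}[Separation; ReLU activation]\label{thm:relu}
Theorem~\ref{thm:constant} also holds for $\sigma(t)=\max(0,t)$, provided that $w\ge C\log m$, that $k'w'\le kw\le0.99d$, that $m\ge Ck$, and that $\mu$ has a finite second moment.
\end{theorem}

Here a piece of $f'$ depends on at most $kw$ directions. The covering property says that $R$ sufficiently different pieces of $f$ together depend on many more.

\begin{proof}
Since $x_t=\sigma(x_t)-\sigma(-x_t)$, the map $x\mapsto\diag(u_i)x$ needs at most $2n/(4k)\le w$ neurons. So \eqref{eq:model} is an $(m,k,w,d)$-MoE.

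Let $g$ be a piece of $f'$, and let $\Pi$ be the orthogonal projection onto the span of the input weights of its $k'w'$ neurons. Then $g(x)=g(\Pi x)$ and $\tr\Pi\le kw\le(1-\eta)n$. Let $Q=I_d-\Pi$ and $\tau_S=\sum_{t\in\supp u_S}Q_{tt}$. We have
\[
f_S(X)-g(X)=D_SQX-\big(g(\Pi X)-D_S\Pi X\big)\,,
\]
and $QX$ is independent of $\Pi X$. If $\tau_S\ge4\delta n$, then the small-ball bound, applied conditionally on $\Pi X$, gives $\P[\|f_S(X)-g(X)\|^2\le\delta n]\le e^{-\tau_S/5}\le N^{-4}$. Hence $\tau_S<4\delta n$ whenever $g$ fits $S$.

Choose configurations $S_1,S_2,\ldots$ that $g$ fits, each with at least $\eps k$ elements outside the union of the earlier ones, for as long as this is possible. There are fewer than $R$ steps. Otherwise the covering property would apply to $J=\supp u_{S_1}\cup\dots\cup\supp u_{S_R}$, and, since $0\le\Pi_{tt}\le1$, we would have
\[
4R\delta n>\sum_{\ell=1}^R\tau_{S_\ell}\ge\sum_{t\in J}(1-\Pi_{tt})\ge|J|-\tr\Pi\ge\frac{\eta n}{2}\ge4R\delta n\,.
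\]
Let $T$ be the union of the chosen configurations. Then $|T|\le Rk$, and $|S\sm T|<\eps k$ for every $S$ that $g$ fits. Counting the choices of $S\cap T$, and those of $S\sm T$ by \eqref{eq:count}, we see that $g$ fits at most $2^{Rk}N^{\eta/4}$ configurations. This is at most $N^{\eta/2}$, because $N\ge(m/k)^k\ge C^k$. Lemma~\ref{lem:union} and Remark~\ref{rem:gaussian} finish the proof.
\end{proof}

\section{Limitations and future directions}

The proofs work for any fixed $\eta\in(0,1/2]$, with $0.99$ replaced by $1-\eta$ and with $C,c$ depending on $\eta$. The constants are too poor to say anything about layers of practical size. We recover the separation theorems of \cite{BR25}, but not its intermediate results on constant-factor balance of the regions or on conditional covariances, which our argument does not need.

The question raised in \cite{BR25} of a ReLU separation for $kw=k'w'=2d$ is not settled here, since a piece of $f'$ may then depend on every direction. By Lemma~\ref{lem:union}, it would be enough to show that one dense ReLU network of that width fits few configurations. This may require a different choice of experts.

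\appendix
\section{Proof of the Gaussian estimates, Proposition~\ref{prop:gaussian}}\label{app:gaussian}

\begin{proof}[Proof of the shift bound]
By a change of variables and H\"older's inequality,
\[
\P[Z+v\in\Omega]=\E\big[1(Z\in\Omega)\,e^{\langle v,Z\rangle-\|v\|^2/2}\big]\le\P[Z\in\Omega]^{1-\alpha}\big(\E e^{\langle v,Z\rangle/\alpha}\big)^{\alpha}\,,
\]
and the last factor equals $e^{\|v\|^2/(2\alpha)}$.
\end{proof}

\begin{proof}[Proof of the small-ball bound]
Let $P$ be the coordinate projection onto $\supp u$. Set $b'_t=b_t/u_t$ on $\supp u$, and $b'_t=0$ elsewhere. Since $|u_t|\ge1$ on $\supp u$, we have $\|\diag(u)QX-b\|\ge\|PQX-b'\|$. The covariance of $PQX$ is $PQP$, whose eigenvalues $\lambda_i$ lie in $[0,1]$ and sum to $\tau$. If $\beta_i$ are the coordinates of $b'$ in an orthonormal eigenbasis, then
\[
\E e^{-\|PQX-b'\|^2/2}=\prod_{i=1}^d\frac{e^{-\beta_i^2/(2+2\lambda_i)}}{\sqrt{1+\lambda_i}}\le2^{-\tau/2}\,,
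\]
because $1+\lambda\ge2^\lambda$ on $[0,1]$. By Markov's inequality, the probability in question is at most $e^{\tau/8}2^{-\tau/2}\le e^{-\tau/5}$.
\end{proof}

\end{document}
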